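# Scaling algorithms for the assignment and minimum mean cycle problems in $O((m+n^{1+\gamma})\log(nC))$ expected time

Claude

*Autonomous unpublished manuscript*

Orlin and Ahuja solved the assignment and minimum mean cycle problems in $O(\sqrt n\,m\log(nC))$ time on networks with $O(n)$ nodes, $m$ arcs and integer costs bounded by $C$. We show that, with randomization, the factor $\sqrt n$ can be replaced by a constant whenever $m\ge n^{1+\gamma}$ for a fixed $\gamma>0$. Our algorithms are always correct and take $O((m+n^{1+\gamma})\log(nC))$ expected time on a word RAM. The same bound holds for shortest paths with negative integer lengths, and for the minimum cost-to-time ratio cycle problem with polynomially bounded positive integer transit times. For $m\ge n^{1+\gamma}$ this improves the published near-linear bounds, which all contain further logarithmic factors.

*Key words:* Assignment problem, bipartite matching, minimum mean cycle, shortest path problem, scaling, randomized algorithm.

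## 1. Introduction

This paper gives faster algorithms for the assignment problem and the minimum mean cycle problem on networks that are not very sparse. An instance of the *assignment problem* is a bipartite network with node sets $N_1,N_2$ of size $n$, a set $A\subseteq N_1\times N_2$ of $m$ arcs, and integer costs $0\le c_{ij}<C$. We seek a perfect matching, or *assignment*, of least cost, and we assume that one exists. The *reduced cost* of an arc with respect to node potentials $\pi$ is $\bar c_{ij}=c_{ij}-\pi(i)+\pi(j)$. The optimum cost equals the value of the dual linear program

$$\text{maximize}\quad \sum_{i\in N_1}\pi(i)-\sum_{j\in N_2}\pi(j)\qquad\text{subject to}\quad \bar c_{ij}\ge0\ \text{ for all }(i,j)\in A.\tag{1}$$

Gabow and Tarjan (1989) and Orlin and Ahuja (1992) solve the problem in $O(\log(nC))$ scaling phases of $O(\sqrt n\,m)$ time each. Continuous methods have since done much better. For polynomially bounded costs, van den Brand et al. (2020) obtained $(m+n^{3/2})\log^{O(1)}n$ time, and Chen et al. (2022) obtained $m^{1+o(1)}$ time. The latter bound also holds deterministically; see van den Brand et al. (2024). Most recently, Wice (2026) solved the minimum cost flow problem in near-linear expected time, which gives $m\log^{O(1)}(nC)$ for the assignment problem. His algorithm makes $O(\log^2(nC))$ calls to a routine that has a further polylogarithmic overhead.

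We prove that, for every fixed $\gamma>0$, the problem can be solved in

$$O\big((m+n^{1+\gamma})\log(nC)\big)\tag{2}$$

expected time. When $m\ge n^{1+\gamma}$, the algorithm performs $O(\log(nC))$ phases in expectation, and each phase takes linear time. To our knowledge this is better than every published bound for such networks. We claim no improvement when $m=n^{1+o(1)}$. The constant in (2) depends on $\gamma$ and is very large. We count an arithmetic operation on $O(\log(nC))$-bit integers, or the drawing of a random integer, as one operation.

The *minimum mean cycle problem* asks for a directed cycle with the least cost per arc. Bringmann, Cassis and Fischer (2023) solve it in randomized time $O((m+n\log\log n)\log^2 n\log(nC))$. For shortest paths and the detection of a negative cycle, Li, Mowry and Rao (2025) replace the factor $\log^2n$ by $\log n\log\log n$. We obtain the bound (2) for all three problems.

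Orlin and Ahuja also asked about the minimum cost-to-time ratio cycle problem, for which binary search costs a logarithmic factor more than one assignment problem. The bound (2) holds for that problem too, provided that the transit times are polynomially bounded positive integers.

Each phase increases a logarithmic barrier function of the potentials. It uses the dynamic cut data structure of van den Brand et al. (2024), which costs $n^{o(1)}$ time per operation, so almost all arcs must be kept out of that structure. Three devices make this possible.

1. Most arcs are replaced by paths of two *links*, and each link is shared by many arcs. The expected distortion is constant.
2. The arcs of a link are examined only after the link has moved appreciably. A quadratic penalty ensures that an increase of the barrier pays for each examination.
3. A small random sample of arcs is kept explicitly away from infeasibility. The movements of the links have a short description, and so few other arcs ever come close to infeasibility.

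Several ingredients come from earlier work. The outer scaling follows Gabow (1985), the barrier with a moving level is that of Renegar (1988), and ascent along cuts is due to van den Brand et al. (2024). The links come from a variant of the clustering of Baswana and Sen (2007), analysed for expected congestion in the sense of Andersen and Feige (2009). The third device combines constraint sampling (Clarkson, 1995) with the counting argument of Blumer et al. (1987). Chen et al. (2022) observed that only the direction toward an optimum needs to be approximated well.

The closest work is Wice (2026). He also keeps one approximator throughout a phase, stores and refreshes tangents, uses an exponential penalty, and compares with a point between the current potentials and the target. Our contribution is the combination of the three devices above, which brings the work per arc in a phase down to a constant, and an analysis showing that logarithmically many such phases suffice.

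## 2. Two measures of approximate optimality

We shall reduce both problems to *bounded problems*. A bounded problem is posed on a network with a set $N$ of $\Theta(n)$ nodes, without loops or parallel arcs. One node, the *root*, is joined to every other node by an arc in each direction. The costs are nonnegative integers of size $n^{O(1)}$. There are two types.

* **Type L.** Maximize $\operatorname{val}(\pi)=b\cdot\pi$ subject to $\bar c_e\ge0$ for all arcs $e$. The costs are positive, and $b\in\{-1,0,1\}^N$ has sum zero. We put $\tau_e=0$.
* **Type R.** Maximize $\operatorname{val}(\pi)=\min_e\bar c_e/\tau_e$, where the $\tau_e$ are positive integers of size $n^{O(1)}$. We put $b=0$.

We assume that $\gamma\le1$ and that $n$ exceeds a suitable constant. In discussing a bounded problem, $m$ denotes the larger of its number of arcs and $\lceil n^{1+\gamma}\rceil$. We fix

$$k=\lceil12/\gamma\rceil,\qquad \varepsilon=2^{-k-27},\qquad q=\begin{cases}(50/\varepsilon)^2m&\text{for type L},\\ m&\text{for type R}.\end{cases}$$

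A *state* consists of potentials $\pi$ and a *level* $\lambda\ge-1$ for which the *slacks* $s_e=\bar c_e-\lambda\tau_e$ and the *margin* $u=\operatorname{val}(\pi)-\lambda$ are positive. Note that $s_e\ge u\tau_e$. Whenever all slacks are nonnegative, the root arcs bound all potential differences, and hence all slacks and the margin, by $n^{O(1)}$.

For the analysis, fix an optimum solution $\pi^*$. Let $s^*_e$ and $u^*$ be its slacks and margin at the current level. Then $u^*\ge u$ and $s_e^*\ge u^*\tau_e$. Our aim is to make $u^*$ small. We measure a state by

$$\Phi=\sum_e\ln s_e+q\ln u\qquad\text{and}\qquad Z=m+\sum_e\frac{s^*_e}{s_e}.$$

Section 3 gives a randomized procedure *improve-approximation*, one call of which is a *phase*. It accepts a state whose slacks and margin are at least $n^{-O(1)}$, and it changes $\pi$ but not $\lambda$. With primes denoting the values on return, it satisfies the following conditions.

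**(C1)** Always $s'_e\ge s_e/2$ for all $e$, $u'\ge u/2$, and $\Phi'\ge\Phi-2m$.

**(C2)** If $u^*\ge2^{40}u$, then with probability at least $7/8$ either $\Phi'\ge\Phi+12m$ or $Z'\le Z/81$.

The procedure is used as follows.

```
procedure approximate;
begin
  π := 0; λ := −1;
  repeat R times
  begin
    improve-approximation;
    increase λ by a power of two between mu/(8q) and mu/(4q);
  end;
end;
```

**Lemma 1.** *Assume (C1) and (C2). For every constant $a$ there is an $R=O(\log n)$ such that* approximate *ends with $u^*\le n^{-a}$ with probability at least $1/2$.*

**Proof.** Initially the slacks and the margin are at least 1, so $\Phi\ge0$ and $Z\le n^{O(1)}$. Every state has $\Phi\le O(m\log n)$ and $Z\ge m$. The constants in these bounds do not depend on $R$.

Increasing the level leaves at least $3/4$ of each slack and of the margin. It lowers $\Phi$ by at most $m$ and multiplies $Z$ by at most $4/3$. By (C1), a whole iteration therefore lowers $\Phi$ by at most $3m$ and multiplies $Z$ by at most 3. The slacks and the margin stay above $3^{-R}=n^{-O(1)}$, as the procedure requires.

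We distinguish four kinds of iteration, using the first description that applies.

(i) The phase starts with $u^*<2^{40}u$. The level then rises by at least $2^{-44}(m/q)u^*$, so $u^*$ falls by a constant factor.

(ii) The phase gives $\Phi'\ge\Phi+12m$. The iteration then raises $\Phi$ by at least $11m$. By the bounds on $\Phi$, there are at most $3R/14+O(\log n)$ such iterations.

(iii) The phase gives $Z'\le Z/81$. The iteration then divides $Z$ by at least 27. By the bounds on $Z$, there are at most $R/4+O(\log n)$ such iterations.

(iv) None of these holds. By (C2) and Markov's inequality, with probability at least $1/2$ there are at most $R/4$ such iterations.

In that event at least $R/4-O(\log n)$ iterations are of kind (i). Since $u^*$ starts at $n^{O(1)}$ and never increases, a large enough multiple of $\log n$ serves as $R$. □

## 3. The assignment algorithm

The algorithm maintains a feasible solution $\pi$ of (1) whose value is within $\Gamma$ of the optimum. Each round divides $\Gamma$ by at least $n$. Let $B$ be the power of two in $[n^8,2n^8)$. Let $b$ equal $1$ on $N_1$, $-1$ on $N_2$ and $0$ at the root.

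```
algorithm assignment;
begin
  π := 0; Γ := nC;
  while Γ ≥ 1 do
  begin
    δ := Γ/B;
    repeat
      for each e in A, draw p(e) uniformly from {1,…,n⁵} and set
        c′(e) := min{⌊(reduced cost of e)/δ⌋, 3B} + p(e);
      add a root whose arcs have cost 8nB;
      apply approximate to this problem of type L, with a = 2, obtaining π′;
      A′ := the arcs of A whose reduced cost for c′ and π′ is at most 1/n²;
    until |A′| < 4n and A′ contains an assignment X;
    π := π + δπ′; subtract δn⁵ from π(i) for all i in N₁;
    Γ := 2n⁶δ;
  end;
  output X;
end;
```

**Lemma 2.** *If* improve-approximation *satisfies (C1) and (C2) and takes $O(m)$ time, then the algorithm finds an optimum assignment in expected time (2).*

**Proof.** Suppose that the invariant holds at the start of a round. Some assignment then has $c'$-cost at most $B+n^6\le2B$. All arcs of $A$ have $c'_e\le4B$, so shortest paths in an optimum residual network give optimum potentials of absolute value at most $4nB$. Hence the root arcs do not change the optimum value.

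If *approximate* ends with $u^*\le n^{-2}$, an optimum assignment for $c'$ has total reduced cost at most $n^{-2}$. It therefore lies in $A'$.

The alternating sum of $c'$ around any cycle of $A'$ is an integer of absolute value less than 1, so it is zero. Consider a fixed set of $4n$ arcs. If all its cycles have alternating sum zero, the costs on a spanning forest determine at least $2n$ other costs. This has probability at most $n^{-10n}$. There are at most $n^{8n}$ such sets, so $|A'|<4n$ except with probability $n^{-2n}$.

By Lemma 1, the inner loop is thus executed $O(1)$ times in expectation. We search for $X$ only if $|A'|<4n$. A perfect matching in such a network, if one exists, is found in $n^{1+o(1)}$ time by the deterministic flow algorithm of van den Brand et al. (2024). A round therefore takes $O((m+n^{1+\gamma})\log n)$ expected time.

Any assignment $X\subseteq A'$ has $c'$-cost at most $2B+1/n$, so none of its costs was truncated at $3B$. After the update, every reduced cost is at least $\delta(c'_{ij}-\pi'(i)+\pi'(j))\ge0$, and those on $X$ are at most $\delta(n^5+1)$. Hence the cost of $X$ exceeds the value of $\pi$ by at most $2n^6\delta\le\Gamma/n$. The invariant is preserved, and there are $O(\log(nC)/\log n)$ rounds. When $\Gamma<1$, integrality shows that $X$ is optimum. □

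It remains to construct the phase. We treat both types of bounded problem together.

```
procedure improve-approximation;
begin
  route;
  ascend;
end;
```

Throughout the phase, $\pi$, $s_e$ and $u$ denote the values at its start. Let $\mu$ be the largest power of two not exceeding $n^{\gamma/15}$, and put $D=\mu^4$ and $P=\mu^6$. Then $m\ge n\mu^{15}$ and $P^k\ge n^4$. For a vector $d$ on the nodes and an ordered pair $a=(i,j)$, we write $d(a)=d(j)-d(i)$.

### 3.1. Procedure route

The *scale* of an arc $e$ is the power of two $\sigma_e$ with $\sigma_e\le s_e<2\sigma_e$. There are $O(\log n)$ scales. The procedure gives most arcs a node called their *hub*. It ignores arc directions while choosing the hubs.

```
procedure route;
begin
  for each scale do
  begin
    E := the non-root arcs of this scale; Y := N; h(i) := i for all i;
    repeat k times
    begin
      for each node i in turn do
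      begin
        group the arcs ij of E at i by the value h(j);
        give each group of at least P arcs that value as hub,
          and delete the group from E;
      end;
      keep each node of Y independently with probability 1/P;
      call a node i of positive degree in E good if at least a
        fraction 1/(2P) of its arcs ij in E have h(j) in Y;
      simultaneously, each good i draws one such arc ij uniformly
        and sets h(i) := h(j);
      delete from E every arc with an end that is not good;
    end;
  end;
  form the links;
end;
```

The links are formed separately for each scale. An arc $(i,j)$ with hub $z$ *uses* the ordered pairs $(i,z)$ and $(z,j)$. While some pair is used by at least one but fewer than $D$ arcs, we take the hubs of those arcs away. Each remaining pair is split into copies, called *links*, each of which *serves* between $D$ and $2D$ of its arcs. A link $l$ has the same scale $\sigma_l$ as these arcs.

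An arc that has a hub at the end is *routed*, and every other arc is *exposed*. A routed arc $e$ has two links $l,l'$, and $d(e)=d(l)+d(l')$ for every $d$. There are at most $2m/D$ links. Define

$$\|d\|=D\sum_l\frac{|d(l)|}{\sigma_l}.$$

**Lemma 3.** *The procedure* route *takes $O(m)$ time and exposes $O(m/\mu^2)$ arcs in expectation. For every vector $d$ fixed before the call,*

$$\mathbb E\,\|d\|\le2^{k+4}\sum_e\frac{|d(e)|}{s_e}.$$

**Proof.** Each scale takes time linear in its number of arcs plus $n$. The links are formed in linear time by radix sorting and a queue of underused pairs. The total is $O(m+n\log n)=O(m)$.

At the start of each repetition, both ends of every arc of $E$ have their $h$-values in $Y$. Let node $i$ have degree $t>0$ in $E$ after the grouping. Its remaining groups have fewer than $P$ arcs each. The number of its arcs $ij$ for which $h(j)$ survives in $Y$ thus has mean $t/P$ and variance at most $t$. By Chebyshev's inequality, $i$ fails to be good with probability at most $4P^2/t$. So it causes at most $4P^2$ deletions in expectation.

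Arcs remain in $E$ after $k$ repetitions only if $Y\ne\emptyset$, which has probability $O(n^{-3})$.

Each group that receives a hub uses at most two pairs involving its node $i$. The other pairs it uses consist of a node $j$ and the current $h(j)$. Hence $O(m/P+n\log n)$ pairs are used in all, and each exposes fewer than $D$ arcs when the links are formed. Including the root arcs, the expected number of exposed arcs is

$$O(nP^2\log n+Dm/P+Dn\log n)=O(m/\mu^2).$$

For the last assertion, fix a scale and let $S$ be the sum of $|d(e)|$ over its arcs. Let $Q_r$ be the value of $\sum_i\deg_E(i)\,|d(i)-d(h(i))|$ after $r$ repetitions, so that $Q_0=0$.

Condition on everything up to the end of the next grouping. A node $i$ of degree $t$ draws a given arc $ij$ with probability at most $(1/P)(2P/t)=2/t$. If it does, its new term is at most

$$t\,\big(|d(i)-d(j)|+|d(j)-d(h(j))|\big).$$

A node that draws no arc has new term zero. Summing gives $\mathbb EQ_{r+1}\le4S+2\,\mathbb EQ_r$, and so $\mathbb EQ_r\le4(2^r-1)S$.

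If an arc $ij$ receives the hub $h(j)$, the absolute differences of $d$ across its two pairs sum to at most $|d(i)-d(j)|+2|d(j)-d(h(j))|$. The expected total over the scale is at most $S+2\sum_{r<k}\mathbb EQ_r\le2^{k+3}S$. The assertion follows because every link serves at least $D$ arcs and $\sigma_e>s_e/2$. □

### 3.2. Procedure ascend

This procedure builds a change $d$ of the potentials, starting from $d=0$. The *current slack* of an arc is $\hat s_e=s_e+d(e)$.

Each link $l$ has a *record* $x_l$, initially zero, which approximates $d(l)/\sigma_l$. Its *lag* is $\xi_l=d(l)/\sigma_l-x_l$. For a routed arc $e$ with links $l,l'$, the *recorded slack* and the *tangent* are

$$\tilde s_e=s_e+\sigma_e(x_l+x_{l'}),\qquad T_e=\ln\frac{\tilde s_e}{s_e}+\frac{\hat s_e-\tilde s_e}{\tilde s_e}.$$

Taylor's theorem gives the following.

**Observation 1.** If $\hat s_e,\tilde s_e\ge s_e/2$, then $0\le T_e-\ln(\hat s_e/s_e)\le2(\xi_l+\xi_{l'})^2$.

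The procedure also keeps an *offset* $\rho\ge0$. For type R it is used to enlarge the margin, and for type L it remains zero. The *recorded offset* $\tilde\rho$ is $\rho$ rounded down to a multiple of $\varepsilon u$.

Some arcs carry a *wall*, of *height* $\theta_e\in\{7/8,5/8\}$. The *clearance* of the wall is $z_e=\hat s_e-\theta_es_e-\rho\tau_e$. Let $\omega$ be a power of two with $1/\omega=\Theta(\log^2n)$, and put

$$r_e(z)=\begin{cases}z&\text{if }z\ge\omega s_e,\\ \omega s_e\exp\big(z/(\omega s_e)-1\big)&\text{otherwise}.\end{cases}$$

The *force* of the wall is $f_e=\mu/r_e(z_e)$. Its *value* $W_e$ is the integral of $\mu/r_e$ from the clearance at which the wall was erected to $z_e$.

**Observation 2.** We have $r_e(z)\ge z$, $0<r_e'\le1$ and $r_e'/r_e\le1/(\omega s_e)$.

The function to be increased is

$$\Psi=\frac qu\,b\cdot d+\sum_{e\text{ routed}}T_e-65D\sum_l\xi_l^2+\sum_{\text{walls}}W_e.\tag{3}$$

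It is initially zero. For fixed records and offset, $\Psi-(q/u)\,b\cdot d$ is a sum, over the links and walls $a$, of functions of $d(a)$ alone. We call the derivative of such a function the *slope* of $a$. A wall has slope $f_e$, and we give it *weight* $f_e$. A link has slope

$$\sum_{e\text{ served by }l}\frac1{\tilde s_e}\;-\;\frac{130D\xi_l}{\sigma_l},\tag{4}$$

and we give it weight $D/\sigma_l$.

Directions of increase are supplied by the following result. We have reversed the sign of the gradient and rescaled the potentials.

**Proposition** (van den Brand et al., 2024, Definition 5.2 and Theorem 5.4). *There are $\alpha=n^{o(1)}$ and a deterministic data structure with the following properties. It holds a connected undirected graph on $N$ with $n^{O(1)}$ edges and weights $w_a\in[n^{-O(1)},n^{O(1)}]$, a polynomially bounded vector $g$ of sum zero, a vector $d$, and a threshold $\beta$. Write $\|\Delta\|_w=\sum_aw_a|\Delta(a)|$.*

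*(a) One may insert or delete an edge, transfer an amount between two coordinates of $g$, or read a coordinate of $d$.*

*(b) It maintains an implicit node set $S$, and returns $g_S=g\cdot1_S$ and a number $w_S\ge\|1_S\|_w$ such that $g\cdot\Delta\le\alpha(g_S/w_S)\|\Delta\|_w$ for all $\Delta$.*

*(c) For $0<\eta\le\beta/w_S$, a* step *adds $\eta1_S$ to $d$. It reports a set of edges that includes every $a$ for which $w_ad(a)$ has changed by at least $\beta$ since $a$ was inserted or last reported.*

*Each operation, and each initial node and edge, costs $n^{o(1)}$ amortized time. A total of $t$ steps report $t\,n^{o(1)}$ edges.*

Put $\kappa=1/(\alpha\log n)$ and $\beta=\kappa^2\mu$. The edges of the data structure are the links and the walls. Links of the form $(i,i)$ never move and are left out. The root arcs are exposed and will carry walls, so the graph is connected.

To *store* an edge is to insert it with its current weight, delete its old copy if there is one, and note its current slope. The vector $g$ is the gradient of $\Psi$ computed from the noted slopes.

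```
procedure ascend;
begin
  d := 0; ρ := 0; credit := 0;
  sample each routed arc independently with probability 1/μ²;
  erect a wall of height 7/8 on every sampled arc and every exposed arc;
  store all links and walls;
  loop
    if g_S > κ·w_S then
    begin                                                   {step}
      step by the power of two η with κ³μ/2 < η·g_S ≤ κ³μ;
      credit := credit + κ³μ/4;
      refresh every reported edge;
    end
    else if the type is R and 2²⁰·u·(sum of f_e·τ_e over walls) ≤ m then
    begin                                                   {raise}
      ρ := ρ + ωu;
      refresh every wall;
      if the recorded offset has changed then inspect every routed arc;
    end
    else stop;                                              {stationary}
end;

procedure refresh(a);
begin
  if a is a link and |ξ_a| ≥ ε then
  begin                                                     {rescan}
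    x_a := x_a + ε·sign(ξ_a);
    credit := credit + ε²D;
    inspect every arc served by a;
  end;
  store a;
end;
```

To *inspect* an arc $e$ is to recompute $\tilde s_e$ and update the sum in (4) for both of its links. In addition, if $e$ has no wall and

$$\tilde s_e-\tilde\rho\tau_e<\tfrac34s_e,\tag{5}$$

we erect and store a wall of height $5/8$ on $e$. A link whose sum in (4) has changed by $\kappa^2D/\sigma_l$ since it was last stored is refreshed before the loop continues.

Besides the stationary stop, the procedure stops as soon as a step, rescan or raise brings the credit to at least $20m$ or the offset to $2^{20}u$. In all three cases it returns $\pi+d$. If the number of walls would ever exceed $m/\mu^{3/2}$, it *aborts* and returns $\pi$.

**Observation 3.** Always $|\xi_l|<2\varepsilon$. At each test of the loop, and throughout a step that follows it, the weight and slope of every edge $a$ differ from the stored ones by $O(\kappa^2)w_a$.

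To see this, note that by part (c) of the Proposition, $d(a)$ has moved by at most $2\kappa^2\mu/w_a$ since $a$ was stored. For a wall, $\mu/w_a$ is the value of $r_e$ at that time, and $r_e'\le1$. For a link, $d(l)/\sigma_l$ has moved by at most $2\kappa^2\mu/D<\varepsilon$, and the sum in (4) by less than $\kappa^2w_l$. Finally, a refresh turns a lag of absolute value below $2\varepsilon$ into one below $\varepsilon$.

**Lemma 4.** *The following hold throughout* ascend.

(a) *Every wall is erected with clearance at least $s_e/16$, and keeps clearance at least $-s_e/16$.*

(b) *Every arc has $\hat s_e\ge s_e/2+\rho\tau_e$, and every routed arc has $\tilde s_e\ge s_e/2$. No sampled arc satisfies (5).*

(c) *$\Psi\ge\text{credit}-3m$, and for type L, $\Psi\ge\text{credit}$.*

(d) *Every wall has $W_e\le O(\mu\log n)$ and $1/\hat s_e\le f_e\le n^{O(1)}$.*

**Proof.** We use induction on the operations. Suppose that (a)–(c) hold at present.

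By (b), the current slacks and potential differences are at most $n^{O(1)}$. With (a) this gives $W_e\le O(\mu\log n)$. Every term of (3) is thus at most $n^{O(1)}$, and (c) implies $W_e\ge-n^{O(1)}$. If $z_e<0$, integration gives

$$W_e\le-\mu\big(\exp(-z_e/(\omega s_e))-1\big).$$

Consequently

$$z_e\ge-O(\omega s_e\log n)\ge-s_e/32,\tag{6}$$

and $f_e\le n^{O(1)}$. Also $r_e(z_e)\le\max\{z_e,\omega s_e\}\le\hat s_e$. So (d) holds, and the Proposition applies.

Now perform the next operation. A raise lowers a clearance by at most $\omega s_e$, and a step lowers it by $O(\kappa^2)r_e(z_e)$. By (6), the clearance stays above $-s_e/16$.

For a routed arc, the left side of (5) differs from $\hat s_e-\rho\tau_e$ by at most $5\varepsilon s_e$. It changes by at most $\varepsilon s_e$ between inspections. An arc that has no wall, or is just receiving one, therefore has

$$\hat s_e-\rho\tau_e\ge(\tfrac34-6\varepsilon)s_e\ge\tfrac{11}{16}s_e.$$

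This proves (a). By (a), an arc with a wall has $\hat s_e-\rho\tau_e\ge\frac9{16}s_e$, and a sampled arc has $\hat s_e-\rho\tau_e\ge\frac{13}{16}s_e$. These bounds give (b).

For (c) we consider each kind of operation.

* Erecting a wall does not change $\Psi$.
* A step has $\eta w_S\le\kappa^2\mu$. By Observation 3, it increases $\Psi$ by at least $\kappa^3\mu/2-O(\kappa^4\mu)\ge\kappa^3\mu/4$.
* A rescan lowers $\xi_l^2$ by at least $\varepsilon^2$. By Observation 1, it lowers each of at most $2D$ tangents by at most $32\varepsilon^2$. It thus increases $\Psi$ by at least $(65-64)\varepsilon^2D$.
* During a raise, every force grows by a factor less than 3, by Observation 2. So $\Psi$ falls by at most $3\omega u\sum f_e\tau_e\le3\omega m/2^{20}$. There are at most $2^{20}/\omega$ raises, and none for type L.

Together these prove (c). □

**Lemma 5.** *The procedure* ascend *takes $O(m)$ time, and it aborts with probability $o(1)$.*

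**Proof.** The limit on the credit allows $O(m/D)$ rescans and $O(m/(\kappa^3\mu))$ steps. The recorded offset changes $O(1)$ times. Hence there are $O(m)$ inspections, each taking constant time outside the data structure.

A rescan changes the sums in (4), each multiplied by its scale, by $O(D)$ in total. These changes therefore cause $O(m/(\kappa^2D))$ refreshes overall. The $O(\log^2n)$ raises, and the tests for them, each involve at most $m/\mu^{3/2}$ walls. The steps report $(m/\mu)\,n^{o(1)}$ edges. All work involving the data structure thus takes $(m/\mu)\,n^{o(1)}=o(m)$ time.

By Lemma 3 and Markov's inequality, there are at most $M=m/(2\mu^{3/2})$ initial walls with probability $1-o(1)$.

To bound the later walls, fix the outcome of *route*. A *history* is a sequence of symbols, each of which is either a link with a sign, representing a rescan, or a mark representing an increase of $\tilde\rho$. Every execution has a history of length $O(m/D)$. There are $\exp(O(m\log n/\mu^4))$ sequences of at most this length.

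A history $H$ determines all successive records and recorded offsets. It therefore determines, without reference to the sample, the set $F(H)$ of routed arcs that satisfy (5) at some time. For a fixed $H$ with $|F(H)|>M$, the sample misses $F(H)$ with probability at most

$$\exp(-M/\mu^2)=\exp\big(-m/(2\mu^{7/2})\big).$$

By the union bound, with probability $1-o(1)$ the sample meets $F(H)$ for every such $H$.

For the history that actually occurs, the sample misses $F(H)$, by Lemma 4(b). So $|F(H)|\le M$. Every later wall lies on an arc of $F(H)$, and the procedure does not abort. □

**Lemma 6.** *The procedure* improve-approximation *satisfies (C1) and (C2).*

**Proof.** An abort satisfies (C1), so suppose that there is none. Let $d$ be the final change, so that $s'_e=\hat s_e\ge s_e/2$. Put

$$G=\sum_e\ln(s'_e/s_e),\qquad v=(q/u)\,b\cdot d.$$

Each rescan moves one record by $\varepsilon$ and earns credit $\varepsilon^2D$. The final credit is at most $21m$, and the lags are below $2\varepsilon$ in absolute value. Hence

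$$\varepsilon\|d\|\le22m.\tag{7}$$

The routed arcs contribute at most $2\|d\|$ to $G$. The exposed arcs contribute $o(m)$ in absolute value. By Observation 1, the tangents exceed the corresponding logarithms by at most $8D\sum\xi_l^2$ in total. By Lemma 4(d), the wall values total at most $o(m)$. Therefore

$$-m\le G\le45m/\varepsilon\qquad\text{and}\qquad\Psi\le v+G+m.\tag{8}$$

*Type L.* Here $u'=u(1+v/q)$. Suppose that $v+G\ge jm$ with $j\in\{-1,16\}$. Then $v\ge v_0=jm-G$ and $|v_0|\le50m/\varepsilon$. It follows that $u'\ge u/2$ and

$$\Phi'-\Phi\ge G+q\ln(1+v_0/q)\ge G+v_0-v_0^2/q\ge(j-1)m.$$

By Lemma 4(c) and (8), the supposition always holds with $j=-1$. This proves (C1).

*Type R.* Here $v=0$, and $u'\ge u/2+\rho$ by Lemma 4(b). So $\Phi'-\Phi\ge G+m\ln(\frac12+\rho/u)$. This proves (C1), and it gives $\Phi'\ge\Phi+12m$ if $\rho=2^{20}u$.

For both types, we have $\Phi'\ge\Phi+12m$ whenever $v+G\ge16m$. By Lemma 4(c) and (8), this is so if the credit reaches $20m$. To prove (C2), it remains to treat a stationary stop with $v<17m$ and $u^*\ge2^{40}u$.

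At such a stop, part (b) of the Proposition and Observation 3 give, for every $\Delta$,

$$\nabla\Psi\cdot\Delta\le\varepsilon\|\Delta\|+\varepsilon\sum_{\text{walls}}f_e|\Delta(e)|.\tag{9}$$

We apply this to $\Delta=\frac1{16}(\pi^*-\pi)-d$, for which

$$\Delta(e)=\tfrac1{16}s^*_e+\tfrac{15}{16}s_e-s'_e.$$

We estimate the contributions of the terms of (3) in turn.

*The linear term.* It contributes zero for type R. For type L it contributes $\frac q{16}(u^*/u-1)-v\ge2^{13}m$.

*The tangents and lags.* We have $|1/\tilde s_e-1/s'_e|\le16\varepsilon/\sigma_e$, and the sum of $|\Delta(e)|/\sigma_e$ over routed arcs is at most $2\|\Delta\|$. The lag term contributes at least $-260\varepsilon\|\Delta\|$. Together these terms contribute at least

$$\sum_{\text{routed}}\frac{\Delta(e)}{s'_e}-292\varepsilon\|\Delta\|\ \ge\ \frac1{16}\sum_{\text{routed}}\frac{s^*_e}{s'_e}-m-292\varepsilon\|\Delta\|.$$

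*The walls.* Since $\rho\tau_e\le2^{20}u\tau_e\le s^*_e/32$ and $\theta_e<15/16$, we have $\Delta(e)\ge s^*_e/32-z_e$. By Observation 2, $f_ez_e\le\mu$. Thus $f_e\Delta(e)\ge f_es^*_e/32-\mu$, and in particular $f_e|\Delta(e)|\le f_e\Delta(e)+2\mu$. It follows that

$$f_e\Delta(e)-\varepsilon f_e|\Delta(e)|\ge f_es^*_e/64-2\mu.$$

We sum over the at most $m/\mu^{3/2}$ walls. We bound one half of $\sum f_es_e^*$ using $f_e\ge1/s'_e$, and the other half using $s^*_e\ge u^*\tau_e$. The result is at least

$$\frac1{128}\sum_{\text{exposed}}\frac{s^*_e}{s'_e}+\frac{u^*}{128}\sum_{\text{walls}}f_e\tau_e-m.$$

For type R the test for a raise has failed, so the middle term is at least $2^{13}m$.

For either type, substituting these estimates in (9) and using (7) gives

$$2^{13}m+\frac{Z'-m}{128}-2m\ \le\ 293\varepsilon\|\Delta\|\ \le\ 6446m+19\varepsilon\|\pi^*-\pi\|.$$

Hence $Z'\le2^{12}\varepsilon\|\pi^*-\pi\|$.

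The vector $\pi^*-\pi$ is fixed before *route* is called, and $\sum_e|s^*_e-s_e|/s_e\le Z$. By Lemma 3 and Markov's inequality, $\|\pi^*-\pi\|\le2^{k+8}Z$ with probability at least $15/16$. In that event the last bound gives $Z'\le Z/128$. An abort has probability $o(1)$ by Lemma 5, and (C2) follows. □

No exact real arithmetic is needed. Step lengths and level increments are powers of two of size at least $n^{-O(1)}$. So in a bounded problem the potentials, slacks, margins and offsets are rationals of $O(\log n)$ bits, and scales can be found by table lookup. The reciprocals in (4) take one division each, and exponentials are evaluated only for walls. It suffices to compute both with relative error $\kappa^2$. Observation 3 absorbs this error, and the two estimates that use the test for a raise have a constant factor to spare.

Lemmas 2, 3, 5 and 6 give our first result.

**Theorem 1.** *For every fixed $\gamma>0$, the algorithm* assignment *solves the assignment problem with integer costs bounded by $C$ in $O((m+n^{1+\gamma})\log(nC))$ expected time. Its output is always optimum. In particular, the expected time is $O(m\log(nC))$ when $m\ge n^{1+\gamma}$.* □

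## 4. The minimum mean cycle problem

Consider a directed network with $n$ nodes, $m$ arcs and no parallel arcs. It has integer costs $|c_e|<C$ and integer transit times $1\le\tau_e\le T$, where $T=n^{O(1)}$. The *ratio* of a directed cycle $K$ is $c(K)/\tau(K)$. Its mean cost is the ratio when all transit times are 1. Loops can be examined separately and acyclicity can be tested in linear time, so we assume that there is a cycle but no loop.

Potentials with $\bar c_e\ge\lambda\tau_e$ for all $e$ exist exactly when the costs $c_e-\lambda\tau_e$ admit no negative cycle. Hence the optimum value of a problem of type R is its minimum cycle ratio.

The algorithm maintains $\pi$, $\lambda$ and $\Gamma$ such that all slacks $\bar c_e-\lambda\tau_e$ are nonnegative and the minimum ratio is at most $\lambda+\Gamma$. Now let $B$ be the power of two in $[2n,4n)$, and put $U=4nTB$. Choose a constant $a$ with $n^a\ge2nT$.

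```
algorithm minimum-ratio-cycle;
begin
  π := 0; λ := −C; Γ := 2C;
  while Γ ≥ 1/(nT)² do
  begin
    δ := Γ/B;
    c′(e) := min{⌊(slack of e)/δ⌋, U} for every arc e;
    add a root whose arcs have cost U and transit time 1;
    repeat
      apply approximate to this problem of type R, obtaining π′ and λ′;
    until the arcs whose slack for c′, π′, λ′ is at most 1
      contain a directed cycle K;
    π := π + δπ′; λ := λ + δλ′; Γ := 2δ;
  end;
  output K;
end;
```

**Lemma 7.** *Each round calls* approximate *at most twice in expectation and preserves the invariant. At the end of the round, $K$ is a cycle of the original network with ratio at most $\lambda+\Gamma$.*

**Proof.** By Lemmas 1 and 6, a call ends with $u^*\le1/(2nT)$ with probability at least $1/2$. An optimum cycle of the bounded problem then has total slack at most $(n+1)Tu^*\le1$. So a cycle $K$ exists, and depth-first search finds one.

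By the invariant, the bounded problem has optimum value at most $B$, and so $\lambda'\le B$. Any cycle $K$ that passes the test has

$$c'(K)\le(\lambda'+1)\tau(K)\le(B+1)(n+1)T<U.$$

It therefore contains no root arc and no arc whose cost was truncated.

After the update, the slack of every original arc is at least $\delta$ times its slack in the bounded problem, so it is nonnegative. On $K$ it is at most $2\delta$. Hence the ratio of $K$ exceeds the new $\lambda$ by at most $2\delta$. □

**Theorem 2.** *For every fixed $\gamma>0$, a minimum mean cycle in a network with integer costs bounded by $C$ can be found in $O((m+n^{1+\gamma})\log(nC))$ expected time. The same holds for a minimum cost-to-time ratio cycle if the transit times are positive integers of size $n^{O(1)}$. The output is always optimum.*

**Proof.** Each round divides $\Gamma$ by at least $n$, so there are $O(\log(nC)/\log n)$ rounds. By Lemmas 1, 3, 5 and 7, each takes $O((m+n^{1+\gamma})\log n)$ expected time. At the end, the ratio of $K$ and the minimum ratio both lie in $[\lambda,\lambda+\Gamma]$. They are fractions with denominators at most $nT$, and $\Gamma<1/(nT)^2$, so they are equal. □

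**Corollary.** *For integer arc lengths of absolute value less than $C$, one can find either a negative cycle or shortest paths from a given source in the same expected time.*

**Proof.** The acyclic case takes linear time. Otherwise run the algorithm with unit transit times. If $K$ is not negative, then $\lambda>-1/n^2$, and so all lengths $\bar c_e+1/n^2$ are nonnegative. Dijkstra's algorithm with Fibonacci heaps (Fredman and Tarjan, 1987) finds shortest paths for these lengths in $O(m+n\log n)$ time. The added terms total less than 1 on a simple path, so these paths are also shortest for $c$. □

We leave two questions open. Our method needs polynomial average degree, both to keep the number $k$ of repetitions in *route* constant and to hide the cost of the data structure. We do not know whether $O(m\log(nC))$ time is attainable on sparser networks. We also do not know whether the bound (2) can be achieved deterministically.

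## References

R. Andersen and U. Feige, "Interchanging distance and capacity in probabilistic mappings," arXiv:0907.3631 (2009).

S. Baswana and S. Sen, "A simple and linear time randomized algorithm for computing sparse spanners in weighted graphs," *Random Structures and Algorithms* 30 (2007) 532–563.

A. Blumer, A. Ehrenfeucht, D. Haussler and M.K. Warmuth, "Occam's razor," *Information Processing Letters* 24 (1987) 377–380.

J. van den Brand, Y.T. Lee, D. Nanongkai, R. Peng, T. Saranurak, A. Sidford, Z. Song and D. Wang, "Bipartite matching in nearly-linear time on moderately dense graphs," *Proceedings of the 61st IEEE Symposium on Foundations of Computer Science* (2020).

J. van den Brand, L. Chen, R. Kyng, Y.P. Liu, S. Meierhans, M. Probst Gutenberg and S. Sachdeva, "Almost-linear time algorithms for decremental graphs: min-cost flow and more via duality," arXiv:2407.10830 (2024).

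K. Bringmann, A. Cassis and N. Fischer, "Negative-weight single-source shortest paths in near-linear time: now faster!," *Proceedings of the 64th IEEE Symposium on Foundations of Computer Science* (2023).

L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, "Maximum flow and minimum-cost flow in almost-linear time," *Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science* (2022).

K.L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *Journal of the ACM* 42 (1995) 488–499.

M.L. Fredman and R.E. Tarjan, "Fibonacci heaps and their uses in improved network optimization algorithms," *Journal of the ACM* 34 (1987) 596–615.

H.N. Gabow, "Scaling algorithms for network problems," *Journal of Computer and System Sciences* 31 (1985) 148–168.

H.N. Gabow and R.E. Tarjan, "Faster scaling algorithms for network problems," *SIAM Journal on Computing* 18 (1989) 1013–1036.

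J. Li, C. Mowry and S. Rao, "Faster negative-weight shortest paths and directed low-diameter decompositions," arXiv:2510.22721 (2025).

J.B. Orlin and R.K. Ahuja, "New scaling algorithms for the assignment and minimum mean cycle problems," *Mathematical Programming* 54 (1992) 41–56.

J. Renegar, "A polynomial-time algorithm, based on Newton's method, for linear programming," *Mathematical Programming* 40 (1988) 59–93.

A. Wice, "Maximum flow and minimum-cost flow in near-linear time," arXiv:2612.21496 (2026).
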